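\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathrsfs,times,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\Hk}{\mathscr{H}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\tpe}{\tau_{\rm pe}}
\newcommand{\tsw}{\tau_{\rm sw}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}

\title{\LARGE \bf Secure DeePC from First Principles:\\
A Short Proof of Finite-Time MPC Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the recovery theorem of Shinohara,
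Sandberg, and Johansson for Secure DeePC, a predictive controller whose
unprotected offline outputs may be arbitrarily poisoned. The setting is
theirs: a noise-free controllable linear plant that is observable from its
protected outputs, a past horizon no shorter than the state dimension, a
sufficiently exciting offline input, clean online measurements, and an initial
phase of feedback with an i.i.d.\ dither that has a density. Almost surely,
the controller switches in finite time to a problem equivalent to model
predictive control. From then on it satisfies all constraints, provided that
it is feasible at the switch and recursively feasible. We prove every
ingredient from data-driven control, including Willems' Fundamental Lemma,
which takes one linear dependence and one induction. The proof also identifies
the switching time: it is almost surely $(2m+1)T_\p$, for $m$ inputs and past
horizon $T_\p$.
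\end{abstract}

\section{Introduction}

Data-enabled predictive control (DeePC) \cite{Coulson} replaces the model in
model predictive control (MPC) by Hankel matrices of recorded inputs and
outputs. For noise-free controllable linear plants, Willems' Fundamental Lemma
\cite{Willems} justifies this replacement when the recorded input is
sufficiently exciting. The recorded data then become a target, and altering
them can degrade or destabilize a data-driven controller \cite{Russo,Digge}.

Shinohara, Sandberg, and Johansson \cite{SSJ} proposed \emph{Secure DeePC} for
the case where only some output records are protected. It operates on the
protected records until the online input is exciting, repairs the other
records, and then runs ordinary DeePC. Their main theorem
\cite[Theorem~1]{SSJ} gives conditions under which this recovers MPC in finite
time almost surely. Its proof combines two lemmas and a corollary on
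reconstruction with three imported results: the Fundamental Lemma, a
probabilistic excitation lemma, and the DeePC--MPC equivalence
\cite[Corollary~5.1]{Coulson}. We know of no other proof of that theorem.

Most of the difficulty lies in the Fundamental Lemma. Its original proof
\cite{Willems} uses the algebra of behaviors. The state-space proof of van
Waarde et al.\ \cite{Waarde} uses a dimension count, the Cayley--Hamilton
theorem, and two backward substitutions. Berberich et al.\ \cite{Berberich}
combine the Cayley--Hamilton theorem with the output-reachability results of
Green and Moore \cite{Green} and a structured matrix of Markov parameters. A
further proof, for a single input, is given in \cite{MPD}.

In this paper, we prove the theorem of \cite{SSJ} under its original
assumptions, without importing any of these results. The proof has three
ingredients:
\begin{enumerate}
\item A linear relation that holds on sufficiently exciting data obeys a
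homogeneous recurrence along every trajectory, so it holds on all trajectories
that start from rest. For a controllable plant, this gives the Fundamental
Lemma, with no Cayley--Hamilton theorem and no backward substitution.
\item The online Hankel matrix is almost surely invertible as soon as it is
square. This fixes the switching time exactly.
\item One matrix, injective when the protected outputs make the plant
observable, yields both the repair of the data and the MPC equivalence. No
formula for the reconstruction map in terms of the plant is needed.
\end{enumerate}
Apart from elementary linear algebra and probability, we use only the
classical fact that the zero set of a nonzero real polynomial has Lebesgue
measure zero (see, e.g., \cite{Okamoto}). The algorithm and the recovery
theorem are due to \cite{SSJ}. Our contributions are the proof and the exact
switching time. Borrowed ideas are credited where they are used.

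Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:fl} proves
the Fundamental Lemma. Section~\ref{sec:secure} follows the algorithm through
its stages and ends with the theorem. Section~\ref{sec:example} works through
an example, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation}
Intervals $[a,b]$ consist of integers, $\col$ stacks its arguments,
$v^{[a,b]}\triangleq\col(v(a),\ldots,v(b))$, and $\|v\|_Q^2\triangleq v^\top Qv$.
The Hankel matrix $\Hk_q(v^{[a,b]})$ has the columns $v^{[t,t+q-1]}$,
$t\in[a,b-q+1]$. If it has full row rank, $v^{[a,b]}$ is \emph{persistently
exciting (PE) of order $q$}. This implies PE of every lower order, because
deleting rows and appending columns preserve full row rank. We write
$Z^\dagger$ for the Moore--Penrose inverse and $e_r$ for the $r$th unit vector.

\section{Problem Statement}
\label{sec:problem}

\subsection{System Description}
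The unknown plant is
\begin{equation}
\label{eq:plant}
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\R^m$, and $y(k)\in\R^p$. A \emph{trajectory} is a
solution of \eqref{eq:plant} on an interval or on $\Z$. Controllability and
observability refer to the Kalman rank conditions. The constraints are
$u(k)\in\cC_u$ and $y(k)\in\cC_y$, and the past and future horizons are
positive integers $T_\p$ and $T_\f$.

\subsection{Data Collection and Poisoning Attack}
An offline experiment on $[0,N-1]$ produces $(\bu,\by)$. The output channels
are split into a known protected set $\cS$ and its complement $\U$, and these
subscripts select the corresponding rows. The records $\bu$ and $\by_\cS$ are
stored faithfully. The record $\by_\U$ is replaced by
$\widetilde\by_\U=\by_\U+\mathbf a_\U$, where the attack $\mathbf a_\U$ is
arbitrary.

Online measurements are exact. Control starts at time $0$, with the online
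inputs and outputs on $[-T_\p,-1]$ available. The offline experiment and this
initial online trajectory are arbitrary and fixed.

\subsection{Data Representation}
For any trajectory and $L\ge1$, define the \emph{window}
\[
s_L(t)\triangleq\col\big(x(t),u^{[t,t+L-1]}\big)\in\R^{n+mL}.
\]
By \eqref{eq:plant}, the states and outputs at times $t,\ldots,t+L$ are linear
functions of $s_L(t)$ that depend only on the plant. In particular, the
\emph{protected past}
\[
\zeta(t)\triangleq\col\big(u^{[t-T_\p,t-1]},y_\cS^{[t-T_\p,t-1]}\big)
\]
and the unprotected output satisfy
\begin{equation}
\label{eq:MG}
\zeta(t)=Ms_{T_\p}(t-T_\p),\qquad y_\U(t)=Gs_{T_\p}(t-T_\p),
\end{equation}
with the same matrices $M$ and $G$ for all trajectories and times.

If $(A,C_\cS)$ is observable and $T_\p\ge n$, then \emph{$M$ is injective}.
Indeed, $\zeta(t)=0$ means that the inputs in the window vanish and that
$C_\cS A^ix(t-T_\p)=0$ for $i\in[0,T_\p-1]$. This forces $x(t-T_\p)=0$.

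\subsection{An Overview of DeePC and MPC}
At time $k$, both methods choose $u^\f\in\cC_u^{T_\f}$ and
$y^\f\in\cC_y^{T_\f}$, indexed by $[k,k+T_\f-1]$, to minimize
\[
J\triangleq\sum_{t=k}^{k+T_\f-1}
\Big(\|y^\f(t)-r^y(t)\|_Q^2+\|u^\f(t)-r^u(t)\|_R^2\Big).
\]
Here $r^u,r^y$ are references and $Q,R$ are positive definite. MPC requires
$y^\f$ to be the response of \eqref{eq:plant} to $u^\f$ from the true state
$x(k)$. DeePC with a dataset $(u^{\rm d},y^{\rm d})$ requires instead that
\begin{equation}
\label{eq:deepc}
\begin{bmatrix}\Hk_{T_\p+T_\f}(u^{\rm d})\\ \Hk_{T_\p+T_\f}(y^{\rm d})\end{bmatrix}g
=\col(u^\p,u^\f,y^\p,y^\f)
\end{equation}
for some $g$, where $u^\p=u^{[k-T_\p,k-1]}$ and $y^\p=y^{[k-T_\p,k-1]}$ are
measured online. We call an algorithm \emph{feasible} at time $k$ if its
problem has a minimizer. For closed constraint sets this just means that the
constraints can be met, since $R$ is positive definite.

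\section{The Fundamental Lemma via Trajectories Starting from Rest}
\label{sec:fl}

We first prove the rank form of the Fundamental Lemma
\cite[Corollary~2]{Willems}, \cite[Theorem~1]{Waarde}. It will be applied once
to the online data and once to the offline data.

\begin{lemma}
\label{lem:fl}
Suppose that $(A,B)$ is controllable and $L\ge1$. If a recorded trajectory on
$[a,b]$ has an input that is PE of order $n+L$, then
$S\triangleq[\,s_L(a)\ \cdots\ s_L(b-L+1)\,]$ has full row rank.
\end{lemma}
\begin{proof}
Let $\lambda S=0$, and put $\phi(t)\triangleq\lambda s_L(t)$ along any
trajectory. By \eqref{eq:plant},
\[
\phi(t+i)=\alpha_ix(t)+\beta_iu^{[t,t+n+L-1]},\qquad i\in[0,n],
\]
where the rows $\alpha_i,\beta_i$ depend neither on $t$ nor on the trajectory.
The $n+1$ rows $\alpha_i\in\R^{1\times n}$ are linearly dependent, say
$\sum_ic_i\alpha_i=0$ with $c\ne0$. Thus every trajectory satisfies
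\begin{equation}
\label{eq:rec}
\sum_{i=0}^nc_i\phi(t+i)=\eta\,u^{[t,t+n+L-1]},\qquad
\eta\triangleq\sum_{i=0}^nc_i\beta_i.
\end{equation}
On the recorded trajectory, the left side is zero for $t\in[a,b-n-L+1]$. Hence
$\eta\Hk_{n+L}(u^{[a,b]})=0$, and PE gives $\eta=0$.

Now fix any $v\in\R^{n+mL}$. By controllability, some trajectory on $\Z$ is
zero at all sufficiently negative times and has $s_L(0)=v$: steer from the
origin to the state part of $v$, then apply its input part. Along this
trajectory, $\phi(t)=0$ for all sufficiently negative $t$. Solving
\eqref{eq:rec} for its last term with $c_i\ne0$ expresses each value of $\phi$
as a linear combination of earlier values. By induction, $\phi\equiv0$.
Therefore $\lambda v=\phi(0)=0$ for every $v$, and $\lambda=0$.
\end{proof}

The idea of shifting an annihilator $n$ times comes from
\cite{Willems,Waarde}. Eliminating the state to reach an identity such as
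\eqref{eq:rec} is the method of \cite{Green,Berberich}. The saving is in the
second paragraph. The proofs in \cite{Waarde,Berberich} take $c$ from a
polynomial that annihilates $A$ and then work through the resulting
coefficients. Here any nonzero $c$ will do, and $\alpha_i,\beta_i$ are never
computed. That paragraph is a time-domain use of a familiar principle of
behavioral theory: a controllable system has no autonomous part \cite{PW}.

\section{Secure DeePC}
\label{sec:secure}

Algorithm~\ref{alg} restates the controller of \cite{SSJ}. The dither $w(k)$
is i.i.d.\ with a density $\rho$ supported on a set $\W\subset\R^m$. Define
\[
\tpe\triangleq\inf\big\{k\ge0:u^{[-T_\p,k-1]}\text{ is PE of order }2T_\p\big\}
\]
and $\tsw\triangleq\tpe+1$. The symbol $\mathbf z(t)$ denotes $\zeta(t)$
evaluated on the offline experiment, so it contains only protected data.

\begin{algorithm}[t]
\caption{Secure DeePC \cite{SSJ}}
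\label{alg}
\begin{algorithmic}[1]
\State \textbf{Phase I, $k<\tsw$.} Solve DeePC with the dataset
$(\bu,\by_\cS)$, the outputs restricted to $\cS$, the set $\cC_y$ projected
onto these channels, and the input constraint $u^\f(t)+\W\subseteq\cC_u$.
Apply $u(k)=u^\f(k)+w(k)$.
\State \textbf{Reconstruction, $k=\tsw$.} From the online data, form
$Z=[\,\zeta(0)\ \cdots\ \zeta(\tpe)\,]$,
$Y_\U=[\,y_\U(0)\ \cdots\ y_\U(\tpe)\,]$, and $F=Y_\U Z^\dagger$.
For $t\in[T_\p,N-1]$, set $\widehat\by_\U(t)=F\mathbf z(t)$ and
$\widehat{\mathbf a}_\U(t)=\widetilde\by_\U(t)-\widehat\by_\U(t)$.
\State \textbf{Phase II, $k\ge\tsw$.} Solve DeePC with all outputs and
constraints, using the dataset $(\bu,\by_\cS,\widehat\by_\U)$ on
$[T_\p,N-1]$. Apply $u(k)=u^\f(k)$.
\end{algorithmic}
\end{algorithm}

The plant is deterministic, so the Phase~I input has the form
\begin{equation}
\label{eq:causal}
u(k)=\kappa_k\big(u(0),\ldots,u(k-1)\big)+w(k).
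\end{equation}
As is implicit in \cite{SSJ}, we take the algorithm to be well defined in
Phase~I: it returns an input at each step, and the maps $\kappa_k$ are Borel
measurable. Nothing else about $\kappa_k$ is used. Any measurable rule for
breaking ties or handling an infeasible Phase~I problem is therefore allowed.

\subsection{$k<\tsw$: Excitation at the First Possible Time}

\begin{lemma}
\label{lem:pe}
Almost surely, $\tpe=K\triangleq(2m+1)T_\p-1$.
\end{lemma}
\begin{proof}
The matrix $H(k)\triangleq\Hk_{2T_\p}(u^{[-T_\p,k-1]})$ has $2mT_\p$ rows. It
has fewer columns for $k<K$ and is square for $k=K$. Hence $\tpe\ge K$, and
\eqref{eq:causal} holds throughout $[0,K-1]$. Since $w(k)$ is independent of
the earlier inputs, $u^{[0,K-1]}$ has the joint density
\[
\prod_{k=0}^{K-1}\rho\Big(u(k)-\kappa_k\big(u(0),\ldots,u(k-1)\big)\Big).
\]
It remains to show that $\det H(K)$, a polynomial in $u^{[0,K-1]}$, is not the
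zero polynomial, for then it is nonzero almost surely.

Set $u((2r-1)T_\p-1)=\theta e_r$ for $r\in[1,m]$, and set all other inputs on
$[0,K-1]$ to zero. Number block rows and columns from $0$. Row $r$ of block
row $i\in[0,2T_\p-1]$ then contains $\theta$ in column $2rT_\p-1-i$, and these
column indices run once through $[0,2mT_\p-1]$. Thus $H(K)=\theta P+H_0$,
where $P$ is a permutation matrix and $H_0$ holds the fixed inputs before
time $0$. Its determinant has leading term $\pm\theta^{2mT_\p}$.
\end{proof}

This is a standard genericity argument, and pulse inputs of this kind appear
in \cite{Alsalti}. The lemma sharpens the bound $\tpe\le2(m+1)T_\p-1$ used in
\cite{SSJ}.

\subsection{$k=\tsw$: Reconstruction by Cancellation}

\begin{lemma}
\label{lem:rec}
Suppose that $(A,B)$ is controllable, $(A,C_\cS)$ is observable, $T_\p\ge n$,
and $\tpe<\infty$. Then $\widehat\by_\U(t)=\by_\U(t)$ for all
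$t\in[T_\p,N-1]$.
\end{lemma}
\begin{proof}
Let $S\triangleq[\,s_{T_\p}(-T_\p)\ \cdots\ s_{T_\p}(\tpe-T_\p)\,]$ collect
the online windows. The input on $[-T_\p,\tpe-1]$ is PE of order
$2T_\p\ge n+T_\p$, so $S$ has full row rank by Lemma~\ref{lem:fl}. By
\eqref{eq:MG}, $Z=MS$ and $Y_\U=GS$. In the identity $ZZ^\dagger Z=Z$, cancel
the injective $M$ on the left and the surjective $S$ on the right. This gives
$SZ^\dagger M=I$, and hence
\[
FM=GSZ^\dagger M=G.
\]
Applying \eqref{eq:MG} to the offline trajectory yields
$F\mathbf z(t)=\by_\U(t)$.
\end{proof}

This recovers \cite[Corollary~1]{SSJ}. In particular,
$\widehat{\mathbf a}_\U=\mathbf a_\U$ on $[T_\p,N-1]$.

\subsection{$k\ge\tsw$: Equivalence with MPC}

We can now prove \cite[Theorem~1]{SSJ}, with the transient time made explicit
and the meaning of MPC equivalence spelled out.

\begin{theorem}
\label{thm}
Let $(A,B)$ be controllable, $(A,C_\cS)$ observable, $T_\p\ge n$, and
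$\bu^{[T_\p,N-1]}$ PE of order $n+T_\p+T_\f$. Then, almost surely and for
every attack $\mathbf a_\U$, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item It switches at $\tsw=(2m+1)T_\p$.
\item At each step $k$ of Phase~II, its problem and the MPC problem at the
true state $x(k)$ have the same feasible pairs $(u^\f,y^\f)$, the same optimal
value, and the same minimizing pairs.
\item If it is feasible at $\tsw$ and recursively feasible thereafter, then
for all $k\ge\tsw$ it applies an optimal MPC input, and $u(k)\in\cC_u$ and
$y(k)\in\cC_y$.
\end{enumerate}
\end{theorem}
\begin{proof}
The applied inputs never depend on $\widetilde\by_\U$, so one argument covers
all attacks at once. Lemma~\ref{lem:pe} gives 1). By Lemma~\ref{lem:rec},
Phase~II then uses the true offline data on $[T_\p,N-1]$.

Put $L\triangleq T_\p+T_\f$, and let $\Psi$ be the matrix that maps $s_L(t)$
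to $\col(u^{[t,t+L-1]},y^{[t,t+L-1]})$. The data matrix in \eqref{eq:deepc}
equals $\Psi\mathbf S$, where $\mathbf S$ collects the offline windows on
$[T_\p,N-1]$. By Lemma~\ref{lem:fl}, $\mathbf S$ has full row rank, so the
data matrix has the same image as $\Psi$. Thus \eqref{eq:deepc} is solvable
exactly when $(u^\p,y^\p)$ followed by $(u^\f,y^\f)$ is the input and output
of a trajectory on $[k-T_\p,k+T_\f-1]$.

Such a trajectory has the same $\zeta(k)$ as the actual one. Since $M$ is
injective, it has the same window $s_{T_\p}(k-T_\p)$, and hence the same state
$x(k)$. So $y^\f$ is the response to $u^\f$ from $x(k)$. Conversely, any
$u^\f$ and its response from $x(k)$ continue the actual trajectory. The two
problems therefore have the same feasible pairs. They also share the cost $J$,
which proves 2).

Under the hypothesis of 3), the algorithm finds a minimizer at every
$k\ge\tsw$, and by 2) it is an MPC minimizer. Finally,
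$u(k)=u^\f(k)\in\cC_u$ and $y(k)=Cx(k)=y^\f(k)\in\cC_y$.
\end{proof}

If the constraint sets are convex, the minimizing pair is unique because $J$
is strictly convex. Under the hypothesis of 3), the closed loop from $\tsw$
onward then coincides with that of MPC started at $x(\tsw)$. For general sets,
the same holds when both methods break ties by the same rule.

The passage from the rank of $\mathbf S$ to the image of the data matrix is as
in \cite{DePersis,Waarde}, and matching the state through the past is as in
\cite{MR,Coulson}. We have included both short arguments so that the proof is
complete.

\section{Numerical Example}
\label{sec:example}

The switch and the reconstruction can be checked by hand for
$x(k+1)=x(k)+u(k)$ and $y=\col(x,2x)$, with $\cS=\{1\}$ and $T_\p=1$. Let
$x(-1)=1$ and $u(-1)=0$. Here $K=2$ and
\[
\det H(2)=u(-1)u(1)-u(0)^2=-u(0)^2,
\]
so $\tsw=3$ almost surely. If the dithered inputs are $u(0)=1$ and $u(1)=-1$,
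then
\[
Z=\begin{bmatrix}0&1&-1\\1&1&2\end{bmatrix},\quad
Y_\U=\begin{bmatrix}2&4&2\end{bmatrix},\quad
F=\begin{bmatrix}2&2\end{bmatrix}.
\]
Hence $\widehat\by_2(t)=2\bu(t-1)+2\by_1(t-1)=\by_2(t)$, whatever was stored
for the second channel.

For the inverted pendulum in \cite{SSJ}, where $m=1$ and $T_\p=10$,
Lemma~\ref{lem:pe} gives $\tpe=29$ almost surely in exact arithmetic. This is
consistent with the report there that $\tpe$ did not vary over 20 trials.

\section{Conclusion}
\label{sec:conclusion}

We proved the recovery theorem for Secure DeePC under the assumptions of
\cite{SSJ}, using a recurrence, a determinant, and a matrix cancellation. The
recurrence gives a two-paragraph proof of the Fundamental Lemma, and the
determinant gives the exact switching time. As in \cite{SSJ}, recursive
feasibility is a hypothesis, and no guarantee is made for the unprotected
outputs before the switch. Extensions to noisy data and to attacks on online
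measurements remain to be studied.

\end{document}
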